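# L0 regularization-based compressed sensing with an ideal Ising machine: the exact critical line

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum-classical hybrid systems for compressed sensing let an Ising machine choose the support of a sparse signal while a classical processor chooses its amplitudes. The hope is that a good enough machine will bring the compression rate $\alpha$ down to the sparseness $a$. We determine what such a system can do when the machine is perfect. For Gaussian observation matrices and continuously distributed amplitudes, the critical compression rate as $a\to0$ is
$$\alpha_c=(2+o(1))\,\frac{a\ln(1/a)}{\ln\ln(1/a)}.$$
Above this line, a single ground-state search reconstructs the signal. Below it, every adaptive hybrid system returns an estimate asymptotically orthogonal to the signal, even after $a^{-1+\varepsilon}$ exact searches. An ideal machine thus beats L1 minimization by an unbounded factor and misses the L0 limit by an unbounded factor. More generally, if the machine can choose among $q$ amplitudes per site, the critical ratio $\rho=\alpha/a$ is given to leading order by $(\rho-1)\ln(q^2\rho)=2\ln(1/a)$.

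## 1. Introduction

Ising machines, such as quantum annealers and coherent Ising machines (CIMs), minimize quadratic functions of binary variables, and compressed sensing (CS) has become one of their test applications [1–6]. In CS, an $N$-dimensional source signal $x$ with $k$ non-zero elements is reconstructed from an $M$-dimensional observation $y=Ax+n$. We call $a=k/N$ the sparseness and $\alpha=M/N$ the compression rate. For Gaussian $A$ and vanishing noise, exhaustive search succeeds as soon as $\alpha>a$ [7, 8]. L1 minimization needs $\alpha\sim2a\ln(1/a)$ as $a\to0$ [9].

L0 regularization-based CS minimizes the Hamiltonian
$$\mathcal H(\sigma,r)=\tfrac12\|y-A(\sigma\circ r)\|^2+\lambda\sum_{i=1}^N\sigma_i,\qquad\sigma\in\{0,1\}^N,\quad r\in\mathbb R^N,\tag{1}$$
where $\circ$ is the elementwise product. Aonishi, Mimura, Okada and Yamamoto [1] proposed alternating between a quantum machine, which updates $\sigma$, and a classical digital processor (CDP), which updates $r$. They expected that a machine returning true ground states would let the system beat L1 regularization. Their mean-field analysis indicates that an accurate steady state exists up to $\alpha=a$, but their noiseless simulations from $r=0$ stop short of that line. The cause could be an imperfect machine or the alternation itself. Replacing the machine by an exact solver separates the two.

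Earlier results do not decide the matter. Message-passing algorithms for the L0 cost have been analysed with the replica method [10], and lower bounds are known for general first-order methods [11], but a ground-state search lies outside that class. Spatial coupling reaches $\alpha=a$ by changing the observation matrix [12]. The closest work is that of Gamarnik and Zadik [13] and of Reeves, Xu and Zadik [14] on binary signals. There, exhaustive search has an all-or-nothing transition at $M\sim2k\ln(N/k)/\ln(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio. In that setting the amplitudes are known, so nothing has to be alternated.

In this paper, we find the critical line of the ideal hybrid system for unknown real amplitudes in the sparse limit. The expectation of [1] is correct: one ground state of (1), computed at $r=A^Ty$, improves on L1 minimization by the factor $\ln\ln(1/a)$. Our main result is that no strategy does better. The data determine the signal far below this line, so the usual information-theoretic arguments cannot give the bound. It holds against an exact solver of an NP-hard problem and uses no complexity assumption. We also determine how the line moves when several spins encode each amplitude, as in [3, 4].

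## 2. Methods

### 2.1. Configuration of the ideal hybrid system

The CDP knows $y$ and all model parameters. It may be randomized and has unlimited computing power. It learns about $A$ through two operations, used adaptively and in any order.

**Machine call.** The CDP chooses a list $\mathcal R_i$ of $q$ real numbers for each site $i$, and a real cost function $\Phi$. A *candidate* is a vector $z$ with $z_i\in\{0\}\cup\mathcal R_i$ for all $i$. The machine returns the candidate that minimizes $\Phi(Az,z)$ subject to $\|z\|_0\le K$, with ties broken lexicographically in $z$. The CDP also receives the columns of $A$ on the support of $z$. We say that these sites are *opened*.

**Product.** The CDP chooses a *right vector* $v$ and receives $Av$, or chooses a *left vector* $u$ and receives $A^Tu$.

After at most $T$ calls and $T'$ products, the CDP outputs an estimate $\hat x$.

The system of [1] with an exact solver has $q=1$, $\mathcal R_i=\{r_i\}$, and
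$$\Phi(Az,z)=\tfrac12\|y-Az\|^2+\lambda\|z\|_0.\tag{2}$$
Its least-squares step uses only opened columns. That step needs a support of size at most $M$, so one may take $K=M$. One product gives all local fields.

The model also allows arbitrary threshold schedules, restarts, and message passing between calls. Adding independent Gumbel variables to the costs gives exact Gibbs sampling at any temperature. With equally spaced lists, (2) can be written as an Ising problem with about $1+\log_2q$ spins per site.

### 2.2. Observation model

The entries of $A$ are independent $\mathcal N(0,1/M)$ variables, and $n\sim\mathcal N(0,\beta^2I)$. A *random signal* has a uniformly random support $S$ of size $k$. Its non-zero elements are independent, with a fixed bounded density $g$ of finite variance. The Gaussian, half-Gaussian, Gamma and bilateral Gamma signals of [1] are examples. The signal, $A$ and $n$ are independent. We write
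$$\rho=M/k=\alpha/a,\qquad\ell=\ln(N/k),\qquad Q=q^2\rho.$$

All results concern arbitrary sequences of parameters with
$$N/k\to\infty,\qquad k/\ln N\to\infty.\tag{3}$$
This covers sublinear sparsity. By a diagonal argument, it also covers the limit $N\to\infty$ followed by $a\to0$. The abbreviation w.h.p. means with probability tending to one.

### 2.3. Reconstruction with one machine call

**Algorithm 1** (parameter $\theta>0$).

1. Compute $h=A^Ty$ and $\tau=\|y\|/\sqrt M$.
2. Set $\mathcal R_i=\{h_i+Q^\theta\tau(2l-1-q)/q:\ l=1,\dots,q\}$ and $\lambda=Q^{3\theta-1}\|y\|^2/k$.
3. Return a candidate $z$ that minimizes (2).

For $q=1$, this is the first support estimation of the system of [1], initialized at $r=A^Ty$.

### 2.4. Outline of derivation

The following count is heuristic. On the support, $h_i$ equals $x_i$ plus crosstalk noise of variance about $\|x\|^2/M$. The best candidate therefore has relative squared error about $1/Q$, and the machine faces a discrete problem at signal-to-noise ratio $Q$. At this resolution, the observations carry $\frac M2\ln Q$ nats and the signal needs $k\ell+\frac k2\ln Q$ nats. These balance when
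$$(\rho-1)\ln(q^2\rho)=2\ell.\tag{4}$$

A first-moment argument, similar to those in [13, 14], turns this count into a proof of success (Appendix A). The converse must exclude a gradual improvement of the lists over many calls, although each ground state depends discontinuously on the whole matrix. It has three steps.

1. Deleting candidates that lose does not change the winner. Unopened sites can therefore be hidden from the machine. The same principle underlies the sampling lemma of computational geometry [15].
2. Hidden columns are then accessed only through products, so the data have an explicit likelihood (Appendix B). Here we use Gaussian conditioning [16] and a change of measure, as in the lower bounds of [17] for matrix-vector queries.
3. We examine the first time the system makes progress (Appendix C). Partial progress is too unlikely. If one call finds almost the whole support, we pin a small part of its answer. The pinned columns enter only through one sum, and the error in their amplitudes acts as noise of relative variance about $1/Q$.

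## 3. Results

### 3.1. Reconstruction above the critical line

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and put $\theta=\varepsilon^2/(6(1+\varepsilon)^2)$. Assume (3), $\rho\ge1+\varepsilon$, and*
$$(\rho-1)\ln Q\ge2(1+\varepsilon)\ell.\tag{5}$$

*(a) For every $x$ with $k$ non-zero elements and every $\beta$ with $M\beta^2\le\|x\|^2/Q$, the output of Algorithm 1 satisfies w.h.p.*
$$\|z-x\|\le Q^{-\theta/2}\|x\|=o(\|x\|),\qquad\|z\|_0\le(1+o(1))k.$$

*(b) If $\beta=0$ and the signal is random, then w.h.p. $x$ is the unique minimizer of $\sum_{i\notin\operatorname{supp}z}|w_i|$ subject to $Aw=y$.*

The linear program in (b) is that of Vaswani and Lu [18]. Thus one machine call and polynomial-time classical work give exact reconstruction.

### 3.2. Failure below the critical line

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Assume (3), a random signal, $\rho\ge1+\varepsilon$, $0<\beta\le1$, and*
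$$(T'+1)\ln(N/\beta)=O(k).\tag{6}$$
*Suppose that one of the following holds.*

*(a) $T\ge1$, $K\ge k$, $TK\le Na^\varepsilon$, and*
$$(\rho-1)\ln Q\le2(1-\varepsilon)\ln(N/K).\tag{7}$$

*(b) $T=0$ and $\rho=o(\ell)$.*

*Then every hybrid system satisfies w.h.p.*
$$|\langle\hat x,x\rangle|\le o(1)\,\|\hat x\|\,\|x\|,\qquad\text{and hence}\qquad\|\hat x-x\|\ge(1-o(1))\|x\|.$$

The root-mean-square error is therefore asymptotically no smaller than that of $\hat x=0$. The noise only has to represent round-off. For example, (6) allows $\beta=N^{-100}$ and $T'=k/\ln N$. Part (b) is a by-product in the spirit of [11], and serves to isolate the contribution of the machine.

### 3.3. Phase diagram and comparison with L1 and L0 minimization

**Corollary 3.** *Fix $\delta>0$ sufficiently small. Consider random signals and hybrid systems with $K=M$ and $T\le a^{-1+\delta}$. Assume (3), (6), and $0<M\beta^2=o(k/Q)$.*

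*(i) Let $q=1$. If $\rho=(2+\delta)\ell/\ln\ell$, one call achieves relative error $o(1)$ w.h.p. If $\rho=(2-\delta)\ell/\ln\ell$, every system has relative error at least $1-o(1)$ w.h.p.*

*(ii) Let $q=\lceil a^{-\zeta}\rceil$ with $\zeta>0$ fixed. The same conclusions hold for $\rho=1+1/\zeta+\delta$ and $\rho=1+1/\zeta-\delta$, respectively.*

*Proof.* In both cases $\ln(N/M)\sim\ell$. In (i), $(\rho-1)\ln Q\sim(2\pm\delta)\ell$. In (ii), $(\rho-1)\ln Q\sim2(1\pm\delta\zeta)\ell$. Apply Theorems 1 and 2. ∎

| Method | Critical $\alpha/a$ as $a\to0$ |
|---|---|
| L1 minimization [9] | $2\ln(1/a)$ |
| Products only, subject to (6) | at least of order $\ln(1/a)$ |
| Ideal hybrid, one spin per site | $2\ln(1/a)/\ln\ln(1/a)$ |
| Ideal hybrid, about $\zeta\log_2(1/a)$ spins per site | $1+1/\zeta$ |
| L0 limit [7, 8] | $1$ |

## 4. Discussion

### 4.1. Summary and conclusion

Equation (4) is the critical line of the ideal hybrid system, and the transition is all-or-nothing. To leading order, everything the machine can contribute is obtained from one call initialized by the matched filter. The remaining distance to the L0 limit is caused by holding the amplitudes fixed during the search. It can be closed by enlarging the machine: reaching $\alpha=(1+\delta)a$ takes about $\delta^{-1}\log_2(1/a)$ spins per site.

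### 4.2. Effectiveness of the machine in support estimation

For $(2+\delta)\ell/\ln\ell\le\rho=o(\ell)$, one ground state of (1) reveals the signal, whereas $O(k/\ln N)$ products do not. Consequently, no dynamics driven by that many matrix-vector products finds this ground state. This includes time-discretized mean-field models of the CIM. Whether any physical device can find it efficiently is a separate question that we do not address.

### 4.3. Role of the assumptions

Some continuity of the amplitudes is necessary in Theorem 2, because for binary signals one call solves the entire problem. The restriction on $T$ is nearly the weakest possible. With $\lceil N/K\rceil$ calls the CDP could open every site and search exhaustively by itself.

The theorem concerns access to $A$ through the operations of Section 2.1. It is not a lower bound for all polynomial-time algorithms. We have not treated machine outputs with order $N$ non-zero elements, or the converse at exactly $\beta=0$. Our formulas are asymptotic as $a\to0$, and the critical line at moderate sparseness remains open.

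## Appendix A. Proof of Theorem 1

We use two standard facts. An $m\times d$ standard Gaussian matrix with $d\le m$ has all singular values in
$$[\sqrt m-\sqrt d-t,\ \sqrt m+\sqrt d+t]\tag{A.1}$$
with probability at least $1-2e^{-t^2/2}$ [19]. The upper bound also holds for $d>m$. Moreover,
$$\mathbb P(\chi^2_m\le tm)\le(et)^{m/2}.\tag{A.2}$$

Since $Q\ge\rho$, (5) implies $Q\to\infty$ and $\ell\le\rho\ln Q$. For part (a), rescale so that $\|x\|=1$. Write
$$A=bx^T+GP_x^\perp,\qquad b=Ax,$$
where $P_x^\perp$ projects orthogonally to $x$, and $G$ has the law of $A$ and is independent of $(b,n)$. W.h.p. $\|b\|$ and $\|y\|$ are $1+o(1)$, $\|n\|^2\le2/Q$, and $\|A_S\|\le3$.

**Step 1: there is a good candidate.** We have
$$h-x=(\langle b,y\rangle-1)x+P_x^\perp G^Ty.$$
The scalar $\langle b,y\rangle-1$ has mean zero and variance at most $3/M$, so w.h.p. its modulus is at most $Q^\theta\tau/2$. Given $(b,n)$, the last term has coordinates $\tau Z_i$, with each $Z_i$ centered Gaussian of variance at most one. Hence
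$$\operatorname{dist}(x_i,\mathcal R_i)\le\tau Q^\theta/q+\tau(|Z_i|-Q^\theta/2)_+.$$
The Gaussian tail gives $\mathbb E(|Z_i|-Q^\theta/2)_+^2=o(q^{-2})$. By Markov's inequality, w.h.p. some candidate $z^*$ supported on $S$ satisfies $\|z^*-x\|^2\le CQ^{2\theta-1}$. It then satisfies $\|y-Az^*\|^2\le CQ^{2\theta-1}$, with a larger $C$. Comparing the costs of $z$ and $z^*$ gives
$$\|z\|_0\le k_1:=(1+CQ^{-\theta})k,\qquad\|y-Az\|^2\le3Q^{3\theta-1}.\tag{A.3}$$

**Step 2: every such candidate is nearly parallel to $x$.** By (5) and $(\rho-1)/\rho\ge\varepsilon/(1+\varepsilon)$,
$$\ell+\tfrac12\ln Q\le\tfrac\rho2(1-6\theta)\ln Q.$$
The number of candidates with at most $k_1$ non-zero elements is therefore at most
$$(eNq/k_1)^{k_1}\le Q^{(1-6\theta+o(1))M/2}.$$

Let $\Pi$ project onto an $(M-2)$-dimensional subspace orthogonal to $b$ and $y$. Given $(b,n)$, the matrix $\Pi G$ is independent of $G^Ty$, and hence of the lists. For a candidate $z$, put $z^\perp=P_x^\perp z$. Then $\Pi(y-Az)=-\Pi Gz^\perp$. By (A.2), the inequality
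$$\|y-Az\|^2\ge Q^{5\theta-1}\|z^\perp\|^2$$
fails with conditional probability at most $Q^{-(1-5\theta-o(1))M/2}$. W.h.p. it holds for all the candidates counted above. With (A.3), this gives $\|z^\perp\|^2\le3Q^{-2\theta}$.

**Step 3: the scale is correct.** The vector $z^\perp$ is $3k$-sparse. By (A.1) and a union bound, w.h.p. all submatrices of $A$ with $3k$ columns have norm at most $C\sqrt{1+\ell/\rho}=O(\sqrt{\ln Q})$. The identity
$$(1-\langle z,x\rangle)b=(y-Az)-n+Az^\perp$$
now gives $|1-\langle z,x\rangle|=O(Q^{-\theta}\sqrt{\ln Q})$. This proves (a).

**Step 4: exact reconstruction.** Return to the original scale, where $\|x\|^2=O(k)$ w.h.p., and let $\hat S=\operatorname{supp}z$. The expected number of $i\in S$ with $|x_i|\le Q^{-\theta/4}$ is $O(kQ^{-\theta/4})$. By (a), at most $O(kQ^{-\theta/2})$ larger elements are missing from $\hat S$. Together with (A.3), this shows that w.h.p.
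$$|S\triangle\hat S|\le s:=\lceil kQ^{-\theta/5}\rceil.$$
Note that $s\ln(eN/s)=o(M)$.

For $|B|\le3s$, project the columns of $A_B$ orthogonally to those of $A_{S\setminus B}$. The result is a Gaussian matrix in a space of dimension $(1+o(1))(M-k)$. By (A.1), w.h.p. its singular values are $(1+o(1))\sqrt{1-1/\rho}$, simultaneously for all $B$.

Take $B=B_0\cup(S\triangle\hat S)$, where $B_0\subset\hat S^c$ and $|B_0|\le2s$. Then $S\setminus B=S\cap\hat S$. Projecting out the columns in $\hat S\setminus S$ as well replaces the Gram matrix by a Schur complement, which preserves the bounds on its eigenvalues.

Let $A'$ be $A_{\hat S^c}$ projected orthogonally to the columns of $A_{\hat S}$. We have shown that, after rescaling, $A'$ has restricted isometry constant $o(1)$ at order $2s$. Candès [20] proved that if this constant is below $\sqrt2-1$, every $s$-sparse vector is the unique vector of least L1 norm with its image. Thus every minimizer in (b) agrees with $x$ outside $\hat S$. Since $|\hat S|\le M$, the matrix $A_{\hat S}$ is injective almost surely, and the minimizer equals $x$. ∎

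## Appendix B. Hidden sites and change of measure

We assume the hypotheses of Theorem 2. We fix the random seed of the CDP, since all bounds will be uniform in it.

### B.1. Normalizations

**Bounded amplitudes.** For a large constant $R$, give the CDP the sites with $|x_i|>R$, their amplitudes and their columns, and subtract their contribution from $y$. W.h.p. the remaining instance satisfies the hypotheses with $\varepsilon/2$ in place of $\varepsilon$.

A call in the original instance becomes a call in the remaining one by minimizing the lexicographic key $(\Phi(Az,z),z)$ over the revealed sites. The proof below uses only that candidates are ranked by distinct keys depending on $A$ through $Az$, and this property is preserved.

The revealed part of $x$ has relative norm tending to zero as $R\to\infty$. It therefore suffices to treat bounded amplitudes. After rescaling and renaming $\varepsilon$, we assume $|x_i|\le1$.

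**Parameters.** Under either hypothesis, $L:=\ell/\rho\to\infty$. In case (a), increase $q$ to the largest value allowed by (7). Since $\ln(N/K)\ge\varepsilon\ell$, we then have $Q\to\infty$ and $Q\le N^{2/\varepsilon}$. In case (b), set $q=1$. Put
$$\gamma=\varepsilon^2/24,\qquad d_0=\sqrt k\,Q^{-(1+\gamma)/2}.$$
The CDP can add noise to $y$ by itself. We may therefore decrease $\beta$ by a fixed power of $N$, keeping (6), so that $2\beta\sqrt M\le\min(d_0,N^{-2})$. Constants may depend on $\varepsilon$, $g$ and the constant in (6).

**Typical event.** By the law of large numbers and (A.1), the following event $\mathcal G$ holds w.h.p.:

- any $\lceil\gamma k\rceil$ non-zero elements of $x$ have sum of squares at least $ck$;
- $\|A_S^TA_S-I\|\le C\rho^{-1/2}$, and the least singular value of $A_S$ is at least $c$;
- $\|n\|\le2\beta\sqrt M$.

**Labels.** Generate the signal from a uniform permutation $\pi$ of $[N]=\{1,\dots,N\}$ and independent amplitudes $\xi_1,\dots,\xi_k$, by setting $x_{\pi(l)}=\xi_l$. We call $l$ the *label* of the site $\pi(l)$. For $F\subset[k]$, let $x^F$ be the part of $x$ supported on $\pi(F)$.

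### B.2. Restricted runs

Given a *hidden set* $H\subset[N]$, the *restricted run* is the hybrid system with the extra constraint $z_H=0$ in every call, stopped at a prescribed step. If the original run has opened no site of $H$ by that step, the two runs coincide, because each original minimizer is still available.

In the *pinned* variant, the last call instead fixes each $z_i$, $i\in H$, at a prescribed position in its list. This call needs one more product, $Az_H$, and we count $z_H$ as a right vector. The pinned run coincides with the original one if no site of $H$ was opened earlier and the prescribed positions are those of the original answer.

The *data* of a restricted run are $y$, $A^Ty$, all columns outside $H$, and the answers to its products. The whole run can be computed from these data. Let $V$ be the span of $\mathbb R^{H^c}$ and the right vectors whose products have been evaluated, and put
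$$d=\|P_V^\perp x\|.$$
Thus $d$ is the distance from $x_H$ to the span of the restrictions of those vectors to $H$.

### B.3. Comparison with a decoupled law

For $F\subset[k]$ and $\nu>0$, define a law $\tilde{\mathbb P}_{F,\nu}$ as follows. Draw $(\pi,\xi)$ as before. Independently draw $y\sim\mathcal N(0,\nu I/M)$ and a matrix $G$ with independent $\mathcal N(0,1/M)$ entries. Set
$$A=G+y(x-x^F)^T/\nu.\tag{B.1}$$
Under this law, $(y,A)$ depends on the signal only through $x-x^F$.

**Lemma B.** *Consider a restricted run whose hidden set and pinned positions are functions of $\pi$. Let $E\subset\{d>0\}$ be an event determined by $(\pi,\xi)$ and the data. Then, for every $F\subset[k]$,*
$$\mathbb P(E\cap\mathcal G)\le e^{O(k+\rho|F|)}\sup_{ck\le\nu\le k}\tilde{\mathbb E}_{F,\nu}\left[\Big(\frac{\|x\|}{d}\Big)^{M}\mathbf 1_E\,\mathbf 1\{\|y\|^2\le Ck\}\right].$$

*Proof.* Fix $(\pi,\xi)$ with $\|x\|^2\ge ck$. Put $w=x-x^F$ and $\nu=\lceil M\|x\|^2\rceil/M$. As reference measure, take Lebesgue measure for $y$ times the Gaussian law of $A$.

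Let $U$ be the span of $y$ and the left vectors, so $\dim U\le T'+1$. Under the reference measure, given the data, $A$ equals a known matrix plus $P_U^\perp G'P_V^\perp$, where $G'$ is a fresh copy of $G$. This follows by conditioning on one answer at a time, since each query is fixed by the earlier answers.

The density $p$ of the data under $\mathbb P$ is the conditional expectation of the noise density at $y-Ax$. It is therefore a value of a Gaussian density with covariance $\beta^2I+(d^2/M)P_U^\perp$. As $d^2\le M$ and $\beta\le1$,
$$p\le\beta^{-(T'+1)}(2\pi d^2/M)^{-M/2}.\tag{B.2}$$

Under (B.1), the density is
$$\tilde p=(2\pi\nu/M)^{-M/2}\exp\left\{\frac M\nu\left[\langle A^Ty,w\rangle-\frac{\|y\|^2}2\Big(1+\frac{\|w\|^2}\nu\Big)\right]\right\},$$
which is a function of the data. On $\mathcal G$ we have $\|y\|^2\le Ck$ and
$$\|y\|^2-\langle A^Ty,w\rangle=\langle y,Ax^F+n\rangle\le|F|+C\sqrt{k|F|/\rho}+C\sqrt k\,N^{-2}\le C'(|F|+k/\rho).$$
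The bounds on $\|y\|^2$ and on $\|y\|^2-\langle A^Ty,w\rangle$ are conditions on the data. Where they hold, $\|w\|^2\le\nu$ and $M/\nu=O(\rho)$ give
$$\tilde p\ge(2\pi\nu/M)^{-M/2}e^{-O(k+\rho|F|)}.$$
Combining this with (B.2), (6) and $(\nu/\|x\|^2)^{M/2}\le2$ yields $p/\tilde p\le e^{O(k+\rho|F|)}(\|x\|/d)^M$.

Now integrate over the data and over $(\pi,\xi)$. The parameter $\nu$ takes at most $kM=e^{o(k)}$ values. For each value, drop the requirement that it match $\|x\|$. This gives the claim. ∎

## Appendix C. Proof of Theorem 2

### C.1. Decoys and exposure

Put
$$N_0=\lceil ke^{\varepsilon\ell/2}\rceil,\qquad D=\pi([N_0]),\qquad j=\lceil k\sqrt L/\ell\rceil.$$
By (3),
$$j=o(k),\qquad\rho j=o(k),\qquad j\ell\ge k\sqrt L.\tag{C.1}$$

We call the sites of $S$ *true* and those of $D\setminus S$ *decoys*. Given $(x,A,y)$, the decoys form a uniform subset of $S^c$. The expected number of opened decoys is at most $N_0TK/(N-k)\le3ke^{-\varepsilon\ell/2}$. W.h.p. at most $k/\ell$ decoys are ever opened, and we work on this event and on $\mathcal G$. At any time, the set $I$ of labels of the opened sites in $D$ then has at most
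$$2^k(eN_0\ell/k)^{k/\ell}=e^{O(k)}$$
possible values.

Let $W$ be the span of the right vectors submitted so far. We regard $\hat x$ as a final right vector, so $\dim W\le T'+1$. For $v\in W$, put $B(v)=\{i\in D:|v_i|\ge1\}$. We say that $W$ *exposes* $x$ if some $v\in W$ satisfies
$$|B(v)|\le k\ell,\qquad|B(v)\cap S|\ge2j.$$
For given $W$ and $D$, the set $B(v)$ is constant on each face of an arrangement of at most $2N$ hyperplanes in $W$. It therefore takes at most $(4N+1)^{T'+1}=e^{O(k)}$ values.

**Lemma C.** *Suppose that $W$ does not expose $x$, and let $H\subset D$ with $|D\setminus H|\le2k$. Then $|\langle v_H,x\rangle|\le3\sqrt j\,\|v_H\|$ for every $v\in W$. In particular,*
$$\operatorname{dist}(x_H,W_H)^2\ge\|x_H\|^2-9j,\tag{C.2}$$
*where $W_H$ consists of the restrictions to $H$ of the vectors in $W$.*

*Proof.* If $v_H\ne0$, scale $v$ so that $\|v_H\|=k/\sqrt j$. Then $|B(v)|\le k^2/j+2k\le k\ell$, so $|B(v)\cap S|<2j$. The true sites outside $B(v)$ contribute at most $k$ to the inner product. Those inside contribute at most $\sqrt{2j}\,\|v_H\|=\sqrt2\,k$. ∎

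### C.2. The first progress

We say that the system *makes progress* when $W$ exposes $x$ or at least $j$ true sites are open. If it never makes progress, Lemma C with $H=D$ gives
$$|\langle\hat x,x\rangle|\le3\sqrt j\,\|\hat x\|=o(1)\|\hat x\|\,\|x\|,$$
as required. We show that each of the four possible forms of first progress has probability $o(1)$.

In each case we take a union bound over the step at which it occurs and over the label sets $I$, $F$ and $J$ specified below. This costs $e^{O(k)}$. With these fixed, the original run coincides with a restricted run, and we apply Lemma B to the stated consequences for that run.

**Case 1: a new right vector exposes $x$.** Let $H$ be the unopened part of $D$, and stop just before the new product is evaluated. Fewer than $j$ true sites are open, and the previous $W$ does not expose $x$. Hence (C.2) gives
$$d^2\ge\|x\|^2-10j,\qquad(\|x\|/d)^M=e^{O(\rho j)}=e^{o(k)}.\tag{C.3}$$
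The exposing set $B(v)$ contains at least $j$ unopened true sites. Let $F$ consist of the labels of $j$ of them.

Under $\tilde{\mathbb P}_{F,\nu}$, condition on $y$, $G$, $\xi$, the set $D$, and the values of $\pi$ on $I\cup([k]\setminus F)$. This determines the run and the $e^{O(k)}$ possible sets $B(v)$. The set $\pi(F)$ is still uniform among at least $N_0/2$ sites. It lies in a given set of size at most $k\ell$ with probability at most $(2k\ell/N_0)^j$. By Lemma B and (C.1), this case has probability at most
$$e^{O(k)}(2k\ell/N_0)^j\le\exp\{O(k)-\varepsilon k\sqrt L/3\}=o(1).$$
When $T=0$, no other case occurs, which proves part (b).

**Case 2: a call brings the number of open true sites into $[j,(1-\gamma)k]$.** Stop after this call. Let $H$ be the unopened part of $D$, and let $F$ be the set of labels of all open true sites. On $\mathcal G$ we have $\|x_H\|^2\ge ck$. By (C.2), $d^2\ge ck/2$ and $\|x\|^2-d^2\le10|F|$. Therefore $(\|x\|/d)^M=e^{O(\rho|F|)}$.

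Under $\tilde{\mathbb P}_{F,\nu}$, condition on $y$, $G$, $\xi$ and the values of $\pi$ on $[N_0]\setminus F$. This determines $H$ and the run, which opens at most $TK$ sites. The set $\pi(F)$ is uniform among at least $N/2$ sites, and all of it must be opened. Since $\rho=o(\ell)$ and $|F|\ge j$, this case has probability at most
$$\max_{|F|\ge j}\ e^{O(k+\rho|F|)}(2TK/N)^{|F|}\le\exp\{O(k)-\varepsilon k\sqrt L/2\}=o(1).$$

In the two remaining cases, a call with answer $z$ raises the number of open true sites from below $j$ to above $(1-\gamma)k$. Let $J$ consist of the $m=\lceil\gamma k\rceil$ smallest labels of newly opened true sites. Put
$$\Delta=\operatorname{dist}\big(x_{\pi(J)},\ (W+\mathbb Rz)_{\pi(J)}\big).$$
We extend the union bound to the $q^m$ possible list positions of $z_{\pi(J)}$.

**Case 3: $\Delta\le d_0$.** Let $H$ be the part of $D$ that was unopened before the call. Stop once the lists have been chosen, before the call is answered. Then (C.3) holds, and we apply Lemma B with $F=\emptyset$.

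Under $\tilde{\mathbb P}_{\emptyset,\nu}$, given $\pi$ and $y$, the matrix $A$ depends on the amplitudes only through
$$s=\sqrt M\,A^Ty/\|y\|=\kappa x+Z,\qquad\kappa=\sqrt M\,\|y\|/\nu\le C\sqrt\rho,$$
where $Z$ is standard Gaussian. Condition also on $P_y^\perp A$ and on the coordinates of $x$ and $s$ outside $\pi(J)$.

The run and the prescribed list positions now define a subspace of $\mathbb R^m$ that depends only on $s_{\pi(J)}$ and has dimension at most $T'+1$. The vector $x_{\pi(J)}$ must lie within $d_0$ of this subspace. The points of $[-1,1]^m$ with this property are covered by $(3\sqrt k/d_0)^{T'+1}=e^{O(k)}$ balls of radius $2d_0$. Their volume is therefore at most $e^{O(k)}(d_0/\sqrt k)^m$.

For $i\in\pi(J)$, the pairs $(x_i,s_i)$ are independent. With $\phi$ the standard normal density, each has density
$$g(x_i)\phi(s_i-\kappa x_i)\le\|g\|_\infty\,\phi\big((|s_i|-\kappa)_+\big).$$
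The integral of the right side over $s_i$ is $O(\sqrt\rho)$. Integrating first over $x_{\pi(J)}$ and then over $s_{\pi(J)}$, we bound the probability of this case by
$$e^{O(k)}\,q^m\big(\sqrt\rho\,d_0/\sqrt k\big)^m=e^{O(k)}Q^{-\gamma m/2}=o(1),$$
because $Q\to\infty$.

**Case 4: $\Delta>d_0$.** Use the pinned run with $H=\pi(J)$, stopped after the call. Then $d=\Delta$. Let $F$ be the set of labels of the other true sites newly opened by this call, so that $|F|\ge(1-3\gamma)k$.

The vector $P_V^\perp x$ is supported on $H\subset S$, and $y-AP_Vx=AP_V^\perp x+n$. On $\mathcal G$ we therefore have
$$d>d_0,\qquad\pi(F)\subset\operatorname{supp}z,\qquad\|y-AP_Vx\|\le Cd,\qquad\sigma_{\min}(A_{\pi(F)})\ge c.\tag{C.4}$$
These conditions are determined by $(\pi,\xi)$ and the data, because the data determine $A$ on $V$.

Under $\tilde{\mathbb P}_{F,\nu}$, condition on $y$, $G$, and the sites and amplitudes with labels in $[k]\setminus F$. This determines $A$, the run, $V$ and $d$. The second condition in (C.4) has probability at most $(2K/N)^{|F|}$.

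Now condition on the sites with labels in $F$ as well. Since $P_Vx=x^F+P_V(x-x^F)$, the last two conditions in (C.4) confine the amplitudes of $x^F$ to a ball of radius $O(d)$. As $g$ is bounded, this has probability at most $(Cd/\sqrt k)^{|F|}$.

The weight in Lemma B is at most $(\sqrt k/d)^M$. Using $d>d_0$ and $M\ge|F|$, we bound the probability of this case by
$$e^{O(M)}\,q^m\,\big(\sqrt k/d_0\big)^{M-|F|}\,(2K/N)^{|F|}.\tag{C.5}$$

Put $\ell_K=\ln(N/K)$. Then $M=o(k\ell_K)$, and (7) gives $\ln Q\le2\ell_K/\varepsilon$. Moreover, $m\ln q\le\gamma k\ln Q$ and $M-|F|\le(\rho-1+3\gamma)k$. Using (7) once more, the logarithm of (C.5) is at most
$$k\ell_K\left[\frac{2\gamma}\varepsilon+(1+\gamma)\Big(1-\varepsilon+\frac{3\gamma}\varepsilon\Big)-(1-3\gamma)+o(1)\right]\le k\ell_K\left[-\varepsilon+\frac{12\gamma}\varepsilon+o(1)\right].$$
Since $\gamma=\varepsilon^2/24$, this tends to $-\infty$.

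The four cases are exhaustive, so w.h.p. the system never makes progress. This proves Theorem 2. ∎

## References

[1] Aonishi T, Mimura K, Okada M and Yamamoto Y 2022 *Quantum Sci. Technol.* **7** 035013 (arXiv:2102.11412)

[2] Gunathilaka M D S H *et al* 2023 *Sci. Rep.* **13** 16140

[3] Ide N and Ohzeki M 2022 Sparse signal reconstruction with QUBO formulation in l0-regularized linear regression, preprint

[4] Romano Y *et al* 2022 Quantum sparse coding, arXiv:2209.03788

[5] Hahn W and Romero N 2026 Computational phase transitions in binary compressed sensing: quantum annealing inside the relaxation gap, arXiv:2606.00806

[6] Huang X and Ohzeki M 2026 Phase transition in binary compressed sensing via annealing with adaptive regularization, arXiv:2609.16712

[7] Kabashima Y, Wadayama T and Tanaka T 2009 *J. Stat. Mech.* L09003

[8] Wu Y and Verdú S 2012 *IEEE Trans. Inf. Theory* **58** 6241

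[9] Donoho D L and Tanner J 2009 *J. Amer. Math. Soc.* **22** 1

[10] Barbier D, Lucibello C, Saglietti L, Krzakala F and Zdeborová L 2023 Compressed sensing with $\ell_0$-norm: statistical physics analysis and algorithms for signal recovery, arXiv:2304.12127

[11] Celentano M, Montanari A and Wu Y 2020 The estimation error of general first order methods, arXiv:2002.12903

[12] Donoho D L, Javanmard A and Montanari A 2013 *IEEE Trans. Inf. Theory* **59** 7434

[13] Gamarnik D and Zadik I 2022 *Ann. Statist.* **50** 619

[14] Reeves G, Xu J and Zadik I 2019 The all-or-nothing phenomenon in sparse linear regression, *Proc. Conference on Learning Theory*

[15] Gärtner B and Welzl E 2001 *Discrete Comput. Geom.* **25** 569

[16] Bayati M and Montanari A 2011 *IEEE Trans. Inf. Theory* **57** 764

[17] Simchowitz M, El Alaoui A and Recht B 2018 Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, arXiv:1804.01221

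[18] Vaswani N and Lu W 2010 *IEEE Trans. Signal Process.* **58** 4595

[19] Davidson K R and Szarek S J 2001 *Handbook of the Geometry of Banach Spaces* vol 1 (Amsterdam: North-Holland) p 317

[20] Candès E J 2008 *C. R. Math.* **346** 589
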